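# Generic Multisensory Decoding and Identification: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Lazar and Slutskiy on recovering stimuli of several modalities from the spikes of one population of ideal integrate-and-fire neurons. We show that the theorem is false as printed and give a short proof of a corrected version, with the same decoder and no additional neurons or spikes. For arbitrary neuron parameters and any real trigonometric-polynomial stimulus in which every temporal frequency of the model occurs, the published counts guarantee recovery for almost every bank of receptive fields. At high spike counts, no condition on the stimulus is needed. The proof uses a Vandermonde matrix, Rolle's theorem and analytic continuation, and it accounts for the dependence of spike times on receptive fields. It also yields the smallest population for which the decoding matrix can have full column rank, and a dual theorem on identification.

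## 1 Introduction

A neuron that responds to both light and sound reports the two in a single spike train. Whether a population of such neurons preserves each of its inputs is a basic question about multisensory coding. For integrate-and-fire (IAF) neurons it is a question about sampling, because consecutive spikes reveal the integral of the input current between them [1].

Lazar and Slutskiy [2] turned this observation into a linear system $\mathbf q=\Phi\mathbf u$ for the Fourier coefficients of $M$ stimuli. Let modality $m$ have $d_m$ spatial modes and temporal order $L_m$, and let each of $N$ neurons fire $\nu$ spikes in one period. Their Theorem 1 assumes receptive fields with full spectral support, together with distinct neuron parameters and/or linearly independent fields. It asserts that $\mathbf u=\Phi^+\mathbf q$ whenever

$$N\ \ge\ \sum_{m=1}^M\frac{d_m(2L_m+1)}{\min(\nu-1,\,2L_m+1)}.\tag{1}$$

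The difficulty is to show that $\Phi$ has full column rank. The argument in [2] counts equations but does not prove their independence, and the stated hypotheses do not imply it (Section 5). The closest rank theorem we know is due to Pacholska, Adam, Scholefield and Vetterli [3], and is applied to time encoding in [4, 5]. Its proof expands a determinant over equivalence classes of permutations and controls its zeros by induction. A separate probabilistic argument treats the spike times. That theorem covers memoryless mixtures of signals with a common bandwidth, so it does not apply to the filters of [2]. Unlike ours, it treats a prescribed mixing matrix and lets fast neurons compensate for slow ones.

Here we give an argument that needs neither a determinant expansion nor a distribution of spike times. The idea is to turn up the gain until every neuron fires a short burst. A burst measures derivatives of the current at one instant, and these measurements reduce to Vandermonde matrices. Analyticity then carries full rank from bursts to almost every circuit. The ingredients are classical: coalescing nodes come from Hermite interpolation, our cyclic assignment of frequencies is a form of the wrap-around rule in scheduling [6], and projecting an incidence manifold is a standard route to generic uniqueness, used for example in phase retrieval [7].

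Since the printed theorem is false, we prove it with two qualifications. A null set of receptive fields is excluded, and at low spike counts the stimulus must contain every temporal frequency. We first prove the decoding theorem, under a bound on $N$ that is implied by (1) and cannot be lowered. We then deduce the identification theorem. Finally, we show that neither qualification can be deleted.

## 2 Modeling Stimuli, Receptive Fields and Spikes

We use the multisensory Time Encoding Machine (mTEM) of [2]. Neuron $i=1,\dots,N$ has positive bias $b^i$, capacitance $C^i$ and threshold $\delta^i$, and resets to zero when it fires. It starts at time $0$ from a fixed potential $y^i<\delta^i$, which the decoder need not know. When it is driven by a current $v^i$, its spike times satisfy

$$\int_0^{t^i_k}\big(b^i+v^i(s)\big)\,ds=C^i(k\delta^i-y^i),\qquad k=1,2,\dots\tag{2}$$

Subtracting consecutive equations gives the $t$-transform [1]:

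$$\int_{t^i_k}^{t^i_{k+1}}v^i(s)\,ds=q^i_k,\qquad q^i_k=C^i\delta^i-b^i(t^i_{k+1}-t^i_k).\tag{3}$$

We do not assume that $b^i+v^i$ is positive.

### 2.1 Stimuli

**Definition 1.** A stimulus is a tuple $u=(u^1,\dots,u^M)$ of real trigonometric polynomials $u^m(x,t)$. Each modality has its own spatial variables $x$ (possibly none), with fixed periods and orders, giving $d_m$ spatial frequency vectors $p$. In time it has order $L_m$ and period $T=2\pi/\omega$, the latter common to all modalities. We denote the real vector space of stimuli by $\mathcal H$ and put

$$d=\sum_m d_m,\qquad D=\dim\mathcal H=\sum_m d_m(2L_m+1),\qquad L=\max_m L_m.$$

Index the orthonormal complex exponentials $e_c$ by the $D$ triples $c=(m,p,l)$ with $|l|\le L_m$, and write $l_c$ for the temporal frequency $l$. Then $u=\sum_c u_ce_c$, and $\mathbf u=(u_c)$ is its coefficient vector. Each temporal frequency belongs to at most $d$ indices, and frequency $0$ to exactly $d$.

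**Definition 2.** A stimulus has *full temporal spectrum* if, for every $|l|\le L$, some $u_c$ with $l_c=l$ is nonzero.

This condition excludes only finitely many proper subspaces of $\mathcal H$.

**Remark 1.** If a real $T$-periodic trigonometric polynomial of order at most $L$ has integral zero on each of $2L+1$ disjoint open subintervals of $(0,T)$, then it has $2L+1$ zeros there and so vanishes (compare [8, Lemma 4]). These polynomials form a space of dimension $2L+1$. Hence their integrals over $2L+1$ such intervals can be prescribed arbitrarily. By subdividing, the same holds for fewer intervals.

### 2.2 Receptive Fields

A receptive field is a tuple $h=(h^1,\dots,h^M)$ of real integrable kernels, each supported on one period cell of its modality. It produces the current

$$(h*u)(t)=\sum_m\int h^m(x,s)\,u^m(x,t-s)\,dx\,ds=\sum_c h_cu_c\,e^{jl_c\omega t},\tag{4}$$

where $j^2=-1$ and $h_{(m,p,l)}=\langle h^m,e_{(m,-p,l)}\rangle$. Only the Fourier projection $\mathcal Ph\in\mathcal H$ enters (4).

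From now on, superscripts index neurons. We regard a *bank* of receptive fields as a point $\mathbf h=(h^1,\dots,h^N)\in\mathcal H^N$, so that $v^i=h^i*u$. "Almost every" refers to Lebesgue measure on $\mathcal H^N$.

**Remark 2.** If $u$ has full temporal spectrum, every real trigonometric polynomial of order at most $L$ equals $h*u$ for some $h\in\mathcal H$. Indeed, (4) gives a complex solution $h$, and we take its real part.

## 3 Decoding Multisensory Stimuli

For a bank $\mathbf h$ and times $\mathbf t=(t^i_k)$ increasing in $k$, define

$$[\Phi(\mathbf h,\mathbf t)]_{(i,k),c}=h^i_c\int_{t^i_k}^{t^i_{k+1}}e^{jl_c\omega s}\,ds.\tag{5}$$

When $\mathbf t$ consists of the spikes in $(0,T)$, this is the matrix of [2, Eq. (6)], and we write simply $\Phi$.

By (4), the vector $\Phi(\mathbf h,\mathbf t)\mathbf w$ lists the integrals of the functions $h^i*w$ between consecutive times. The fields are real, so if a complex function $w$ is in the kernel, then so are its real and imaginary parts. Thus the rank is $D$ exactly when the kernel contains no nonzero $w\in\mathcal H$.

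**Theorem 1. (Generic multisensory decoding)** *Fix $N$ ideal IAF neurons with arbitrary parameters and initial potentials.*

*(a) The equations (3) determine $u\in\mathcal H$ if and only if $\operatorname{rank}\Phi=D$, and then $\mathbf u=\Phi^+\mathbf q$, where $\Phi^+$ is the pseudoinverse. If every neuron fires, this requires $N\ge d$ and at least $D+N$ spikes in total.*

*(b) Let $\nu\ge2$ and*

$$N\ \ge\ \max\Big\{d,\ \frac{D}{\nu-1}\Big\}.\tag{6}$$

*Fix $u\in\mathcal H$ with full temporal spectrum. For almost every bank, if each neuron fires at least $\nu$ spikes in $(0,T)$, then $\operatorname{rank}\Phi=D$ and $\mathbf u=\Phi^+\mathbf q$.*

*(c) If (6) holds and $\nu\ge2L+2$, then almost every bank has this property for all $u\in\mathcal H$ simultaneously.*

**Proof:** Equations (3)–(5) give $\mathbf q=\Phi\mathbf u$, and hence the first assertion of (a). Each neuron supplies one row fewer than its number of spikes, so rank $D$ requires $D+N$ spikes. In the $d$ columns with $l_c=0$, the rows of neuron $i$ are all multiples of $(h^i_c)$, so rank $D$ also requires $N\ge d$.

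For (b) and (c), keep only the first $\nu$ spikes of each neuron, since further rows cannot lower the rank. Let $\Delta\subset\mathbb R^{N\nu}$ be the convex open set given by $0<t^i_1<\dots<t^i_\nu<T$ for all $i$.

*Step 1: Derivatives at one instant suffice.* Define

$$[J(\mathbf h)]_{(i,k),c}=h^i_c\,l_c^{\,k},\qquad 0\le k\le\nu-2,$$

with $0^0=1$, so that $(h^i*w)^{(k)}(0)=(j\omega)^k[J(\mathbf h)\mathbf w]_{(i,k)}$. We claim that $J(\mathbf h)$ has rank $D$ for almost every bank.

Sort the $D$ indices $c$ by temporal frequency and deal them cyclically to the $N$ neurons. Since $N\ge d$, no neuron receives the same frequency twice. Since $N(\nu-1)\ge D$, none receives more than $\nu-1$ indices. Set $h^i_c=1$ if neuron $i$ receives $c$, and $h^i_c=0$ otherwise. After its columns are reordered, $J$ is block diagonal with Vandermonde blocks of full column rank. So some $D\times D$ minor is nonzero.

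This bank may be complex. However, the minor is a polynomial in the coordinates of $\mathbf h$ in a real basis of $\mathcal H^N$, and we have shown that it is not the zero polynomial. It is therefore nonzero at almost every real point, as claimed.

Part (c) follows at once. If $\nu\ge2L+2$ and $\Phi\mathbf w=0$ with $w\in\mathcal H$, Remark 1 gives $h^i*w=0$ for all $i$. Hence $J(\mathbf h)\mathbf w=0$, and $w=0$ whenever $J(\mathbf h)$ has rank $D$. It remains to prove (b) for $\nu\le2L+1$.

*Step 2: Short bursts suffice.* If $J(\mathbf h)$ has rank $D$, then so does $\Phi(\mathbf h,\mathbf t)$ for all $\mathbf t\in\Delta$ close enough to $0$.

Otherwise there are $\mathbf t_n\to0$ in $\Delta$ and unit vectors $w_n\in\mathcal H$ with $\Phi(\mathbf h,\mathbf t_n)\mathbf w_n=0$. The real function $h^i*w_n$ has a zero inside each of the $\nu-1$ intervals of neuron $i$. By Rolle's theorem, each of its derivatives of order $k\le\nu-2$ has a zero that tends to $0$ as $n\to\infty$. Along a subsequence, $w_n$ converges to a unit vector $w$, and these derivatives converge uniformly. Then $J(\mathbf h)\mathbf w=0$, a contradiction.

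*Step 3: From one burst to almost every bank.* Let

$$W=\{(\mathbf h,\mathbf t)\in\mathcal H^N\times\Delta:\ \text{(2) holds with } v^i=h^i*u\text{ for all } i\le N,\ k\le\nu\}.$$

If a bank makes each neuron fire at least $\nu$ spikes in $(0,T)$, then this bank together with its spike times is a point of $W$.

For fixed $\mathbf t$, the equations defining $W$ are linear in the bank. Write them as $A_{\mathbf t}\mathbf h=a(\mathbf t)$, with $A_{\mathbf t}$ and $a(\mathbf t)$ analytic in $\mathbf t$. By Remarks 1 and 2, $A_{\mathbf t}$ maps onto $\mathbb R^{N\nu}$. The implicit function theorem therefore makes $W$ a real-analytic manifold of dimension $ND+N\nu-N\nu=ND$. It is connected, being the image of the convex set $\mathcal H^N\times\Delta$ under the continuous map

$$(\mathbf h,\mathbf t)\mapsto\Big(\mathbf h+A_{\mathbf t}^{\top}(A_{\mathbf t}A_{\mathbf t}^{\top})^{-1}\big(a(\mathbf t)-A_{\mathbf t}\mathbf h\big),\ \mathbf t\Big).$$

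The analytic function $f=\det\big(\Phi(\mathbf h,\mathbf t)^*\Phi(\mathbf h,\mathbf t)\big)$ is not identically zero on $W$. To see this, choose a bank $\mathbf g$ with $\operatorname{rank}J(\mathbf g)=D$ and $(g^i*u)(0)\ne0$ for all $i$; almost every bank will do. After changing the signs of some $g^i$, every $g^i*u$ is positive near $0$. For the bank $\lambda\mathbf g$ with $\lambda$ large, the intermediate value theorem then gives a solution $\mathbf t_\lambda\in\Delta$ of (2), with $\mathbf t_\lambda\to0$ as $\lambda\to\infty$. By Step 2, $\Phi(\lambda\mathbf g,\mathbf t_\lambda)=\lambda\Phi(\mathbf g,\mathbf t_\lambda)$ has rank $D$ for large $\lambda$.

A real-analytic function on a connected real-analytic manifold either vanishes identically or has a zero set of measure zero (apply the identity theorem and [9] in charts). So $\{f=0\}$ is null in $W$. The projection $W\to\mathcal H^N$ is smooth, hence locally Lipschitz, and both spaces have dimension $ND$. It therefore sends $\{f=0\}$ to a null set of banks. Every bank outside this set satisfies (b). $\square$

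**Remark 3.** The $m$th term of (1) equals $\max\{d_m,\ d_m(2L_m+1)/(\nu-1)\}$, so (1) implies (6). By part (a), (6) is also necessary for full column rank when each neuron fires exactly $\nu$ spikes. The necessary total in [2] should read "at least $D+N$" in place of "larger than $D+N$", since (c) attains equality with $N=d=1$ and $\nu=2L+2$.

**Remark 4.** Stimuli with missing frequencies are covered if the bias dominates the current and the capacitances may be perturbed. Let $u\in\mathcal H$ be arbitrary, let $J(\mathbf h)$ have rank $D$, and suppose $b^i+h^i*u>0$ everywhere for all $i$. Replace each $C^i$ by $sC^i$. By (2) and the inverse function theorem, the first $\nu$ spike times are analytic in $s>0$ and tend to $0$ with $s$. By Step 2 and the identity theorem, they give rank $D$ for all $s$ outside a discrete subset of $(0,\infty)$.

## 4 Identifying Multisensory Receptive Fields

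Now consider one neuron with an unknown receptive field $h$. On trial $i=1,\dots,N$ it starts from a fixed potential and receives a known stimulus $u^i\in\mathcal H$. We use the duality observed in [2], under which trials play the role of neurons.

**Theorem 2. (Generic multisensory identification)** *Let $\nu\ge2$, assume (6), and let $\mathcal Ph$ have full temporal spectrum. For almost every $(u^1,\dots,u^N)\in\mathcal H^N$, if each trial yields at least $\nu$ spikes in $(0,T)$, then the coefficient vector of $\mathcal Ph$ is $\Phi^+\mathbf q$, where $\Phi$ is the matrix (5) for the bank $(u^1,\dots,u^N)$. If $\nu\ge2L+2$, almost every choice of test stimuli has this property for all $h$ simultaneously, with no spectral assumption.*

**Proof:** By (4) and the commutativity of periodic convolution, $h*u^i=\mathcal Ph*u^i=u^i*\mathcal Ph$. Apply Theorem 1 to the stimulus $\mathcal Ph$ and the bank $(u^1,\dots,u^N)$. That theorem allows all neurons to have the same parameters. $\square$

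## 5 Examples

The first two examples refute the printed form of [2, Theorem 1], and each accounts for one of our qualifications. In both, $M=1$, all periods are $2\pi$, and $y^i=0$.

**Example 1. (Some banks must be excluded.)** Take one spatial variable and let the spatial and temporal orders be $1$, so that $d=3$ and $D=9$. The fields

$$h^i(x,t)=(1+\cos x)(1+i\cos t+i^2\sin t),\qquad i=1,2,3,$$

are linearly independent, and all their Fourier coefficients in $\mathcal H$ are nonzero. Given any $u$, choose distinct biases $b^i>\max|v^i|$ and set $C^i\delta^i=\frac29\int_0^{2\pi}(b^i+v^i)$. Each neuron fires $\nu=4$ spikes, so (1) holds with $N=3$. Yet $h^i*\sin x=0$ for every $i$, so $u$ and $u+\sin x$ produce identical spikes.

**Example 2. (Some stimuli must be excluded.)** Take a purely temporal stimulus of order $L=7$, so that $D=15$. Use three neurons with $b^i=i$ and $C^i\delta^i=2\pi i/7$, and any bank at all. For $u=\alpha\cos7t$ with $|\alpha|$ small, $v^i$ is a sinusoid of frequency $7$ and amplitude less than $b^i$. By (2), every neuron fires at the times $2\pi k/7$. Six of these lie in $(0,2\pi)$, so (1) holds with $N=3=15/5$. The spikes do not depend on $\alpha$. Hence no hypothesis on the receptive fields alone can make (1) sufficient for all stimuli.

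**Example 3. (Fewer neurons can suffice.)** The audio and video spaces in [2, Fig. 4] have $(d_1,L_1)=(1,4000)$ and $(d_2,L_2)=(4453,4)$, so $d=4454$ and $D=48078$. With $\nu=12$ spikes per neuron, (1) asks for $5181$ neurons, whereas (6) asks for $4454$.

## 6 Conclusion

The multisensory decoding theorem of Lazar and Slutskiy fails as printed. Its decoder and its sufficient count are nevertheless valid for every stimulus with full temporal spectrum and almost every bank of receptive fields. When each neuron fires at least $2L+2$ spikes, almost every bank works for all stimuli at once. The rank needs to be checked only in the limit of short bursts, where it reduces to that of Vandermonde matrices. The argument concerns exact recovery and gives no bound on the conditioning of $\Phi$, which would be needed to treat noisy spike times.
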